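# The Exchange Rate Between Data Acquisition and Transfer: Minimax Limits for Learning Smooth Functions from Shared Noisy Scenes

Claude

*Autonomous unpublished manuscript*

**Abstract—** In this paper, we determine how the best possible learning error of an integrated sensing and communication (ISAC) network depends on sensing signal-to-noise ratio (SNR), dataset size and delivered uplink bits. The task is to predict a binary label whose mean is a $\beta$-smooth function of $d$ features. Training scenes are i.i.d., their features are sensed in Gaussian noise, and several devices may sense the same scene. Uploads are digital packets subject to outage, and any interactive protocol is allowed. For equal clusters of identical devices, each delivering at least logarithmically many packets on average, we characterize the minimax optimality gap up to a polylogarithmic factor in the numbers of devices and scenes.

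With sufficiently but polynomially many devices and shared scenes, the trade-off is discontinuous. Up to subpolynomial factors, a gap $\varepsilon$ costs $\varepsilon^{-d/(2\beta)}$ bits when the SNR $\gamma$ is at least $\varepsilon^{-1/\beta}$. It costs $\gamma^{-1}\varepsilon^{-1-(d+2)/(2\beta)}$ bits when $\gamma$ is polynomially smaller, and then no federated protocol improves on forwarding raw echoes. For heterogeneous devices that share their scenes and are all below the threshold, we also identify the quantity that resource allocation should maximize. The converse rests on a new Fisher information inequality for many parties holding noisy copies of common data.

## I. Introduction

An ISAC device that takes part in federated learning (FL) spends energy to acquire training data and to transfer what it has learned. Dividing this energy well requires an exchange rate: how many uplink bits make up for a given loss of sensing quality?

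The ISAC literature suggests two answers. One is a threshold, above which sensing quality hardly matters [2]. The other, due to Jiang, Meng, Temiz and Masouros [1], is a product. They bound the error of federated averaging by a term inversely proportional to $\gamma_{\min}\sum_kD_kq_k$, where $\gamma_{\min}$ is the lowest sensing SNR, $D_k$ is a dataset size and $q_k$ is an upload success probability. Later work uses more detailed sensing models [3]. These analyses concern particular training algorithms, so they do not show which resources are necessary.

Necessary resources are well understood when devices hold independent, noiseless features [4], [5]. In that setting, Yuan, Guo and Huang [6] give one-dimensional nonparametric rates in all regimes, up to logarithms. The standard converse methods [7]–[9] require the devices' inputs to be independent given the unknown parameter. This fails when devices sense the same environment, which is also what allows communication to compensate for poor sensing: weak echoes of one scene can be combined.

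Dependent inputs have been treated for two parties [10], [11]. Here, however, no bounded group of weak devices can resolve the target, so the problem involves many parties in an essential way. The Gaussian CEO problem [12] has many parties, but asks for every sample to be reconstructed. A learner needs only aggregate statistics, and FL is meant to deliver these in far fewer bits than there are samples. Whether it can still do so with weak sensors is the question that we answer. Our contributions are as follows.

- We prove that, for structure at a scale $h$ that no single device resolves, a delivered bit from a device of SNR $\gamma_k$ is worth at most $\gamma_kh^2$ clean samples, up to logarithms (Theorem 1). This holds for any overlap of the datasets and any amount of interaction.
- For Hölder-smooth binary regression in symmetric clustered networks, we determine the minimax gap up to logarithms (Theorem 2). With enough shared scenes, the communication cost jumps by a factor of about $1/\varepsilon$ at an SNR threshold, and a product law holds below it (Corollary 1).
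- For heterogeneous devices that share their scenes and are all below the threshold, we show that a capped sum of SNR times delivered bits governs performance (Theorem 3). The weakest device is not a bottleneck, and the resulting power allocation has a closed form.

We keep the outage and shared-energy structure of [1], but replace its fixed model by a smoothness class and optimize over all learning protocols. Labels are noiseless, scenes are i.i.d., and scene indices are aligned across devices. The upper bounds require logarithmically many delivered packets per device. To our knowledge, Theorem 1 and the resulting sub-threshold laws are new.

## II. System Model

One server coordinates $K$ devices. The environment produces $n$ i.i.d. *scenes* $(\xi_i,y_i)\in[0,1]^d\times\{\pm1\}$. The feature density $p$ and the function $f(x)=E[y\mid\xi=x]$ are unknown.

### A. Sensing and Data Collection

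Device $k$ senses a known set $\mathcal D_k\subseteq\{1,\dots,n\}$ of scenes. For each $i\in\mathcal D_k$, it obtains the label $y_i$ and the *echo*

$$X_{k,i}=\xi_i+\mathcal N(0,\gamma_k^{-1}I_d).\tag{1}$$

Here $\gamma_k$ is the SNR after coherent accumulation, and all noises are independent.

A network is *symmetric* if its devices have identical parameters and form $K/J$ clusters of size $J$. Each cluster senses its own $D$ scenes, so $n=DK/J$. The case $J=1$ gives separate datasets, and $J=K$ gives fully shared scenes.

### B. Broadcast and Uploading

Following a fixed schedule, device $k$ sends $T_k$ packets of $z$ bits. Each is delivered with probability $q_k$, independently of everything else. The expected numbers of delivered bits are

$$B_k=zT_kq_k,\qquad B=\sum_kB_k.\tag{2}$$

The downlink is free. A packet may therefore depend on the device's data, all earlier delivered packets and outages, and shared or private randomness. This includes federated averaging with finite-precision uploads and any local training rule.

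### C. Energy Consumption Model

Following [1], the sensing power $p_k^s$ and the communication power $p_k^c$ determine

$$\gamma_k=A_kp_k^s,\qquad q_k=e^{-\zeta_k/p_k^c},\qquad p_k^sT^s+T_kp_k^cT^c\le E_k.\tag{3}$$

Here $A_k$ and $\zeta_k$ are link constants, $T^s$ and $T^c$ are the sensing and packet durations, and $E_k$ is the budget. We omit computation energy and peak-power limits. Equation (3) is used only for the power allocation in Sections III-D and IV-C.

### D. Problem Formulation

The loss of a predictor $g$ on a fresh noiseless scene is $F(g)=E(y-g(\xi))^2$. Its optimality gap is $F(g)-F^*=\int(g-f)^2p$. We study

$$R^*=\inf_{\text{protocol},\,\hat g}\ \sup_{p,f}\ E[F(\hat g)-F^*],\tag{4}$$

where $\hat g$ is the server's output and $(p,f)$ ranges over the class defined next.

## III. Minimax Analysis of ISAC-FL

### A. Assumptions

Fix $d\ge1$, $\beta>0$ and $L\ge1$. Positive constants $c,C,C_0,\dots$ depend only on these. We write

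$$\Lambda=\ln(21Kn)>3,\qquad N_h=h^{-2\beta-d}.$$

Thus $N_h$ is the classical number of clean samples needed for a gap of order $h^{2\beta}$.

**Assumption 1.** The density satisfies $1/L\le p\le L$ on $[0,1]^d$.

**Assumption 2.** The derivatives of $f$ up to order $\lceil\beta\rceil-1$ are bounded by $L$. Those of the highest order are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

**Assumption 3.** For a sufficiently large constant $C_0$, every device has $T_kq_k\ge C_0\Lambda$.

Assumptions 1 and 2 hold throughout. Assumption 3 is needed only for upper bounds.

### B. Sensing-Dependent Information Analysis

Let $\Pi$ be the sequence of delivered packets. Let $\omega$ collect the outage pattern and all shared and server randomness. It determines the number $b_k$ of bits delivered by device $k$, and $Eb_k=B_k$.

A length $\ell>0$ and a set $\mathcal U$ of devices are *admissible* if

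$$\sum_{k\in\mathcal U:\ i\in\mathcal D_k}\gamma_k\ell^2\le\frac14\ \ \text{for every } i,\qquad \gamma_k\ell^2\le\frac1{16\Lambda}\ \ \text{for every }k\notin\mathcal U.\tag{5}$$

The bits of devices in $\mathcal U$ will not be charged. The following lemma involves no learning task. It says that a protocol is smooth at scale $\ell$ in every scene outside a small random set. We write $\mathbf i=\sqrt{-1}$.

**Lemma 1.** *Let $(\ell,\mathcal U)$ be admissible. Every protocol can be coupled with a random set $H\subseteq\{1,\dots,n\}$ such that the following hold for all fixed scenes and $\omega$.*

*(a) $E|H|\le6\ell^2\sum_{k\notin\mathcal U}\gamma_kb_k$.*

*(b) Let $i\in\mathcal A\subseteq\{1,\dots,n\}$. Regard $G_\pi(t)=\Pr(\Pi=\pi,\ H\cap\mathcal A=\emptyset)$ as a function of the first coordinate $t\in\mathbb R$ of $\xi_i$. It extends to an entire function that is bounded on horizontal strips, and*

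$$\sum_\pi|G_\pi(t\pm\mathbf i\ell)|\le2\quad\text{for all }t\in\mathbb R.\tag{6}$$

*Proof:* See Appendix B.

Charging a protocol to a small set of coordinates is in the spirit of query-to-communication lifting [14]. The construction of $H$ and the analytic argument used here are different.

We apply the lemma to a family of oscillating label functions. Put $r=\lceil4\Lambda\rceil$ and let $0<h\le1/(r+1)$. The unit cube contains

$$M\ge\frac{2^{-d}h^{-d}}{r+1}$$

disjoint *cells* of size $(r+1)h\times h\times\dots\times h$, with lower corners $x_c$. Fix a nonzero smooth function $0\le\psi\le1$ supported in $(0,1)^d$, and define

$$\psi_c(x)=2^{-r}\sum_{j=0}^r(-1)^j\binom rj\psi\Big(\frac{x-x_c}{h}-je_1\Big),\qquad f_\theta=\sum_{c=1}^M\theta_c\psi_c.\tag{7}$$

We take $p\equiv1$ and $\theta\in[-\delta,\delta]^M$ with $\delta=c_1h^\beta$. The scaled bumps have disjoint supports, so Assumption 2 holds for a small constant $c_1\le1/2$. Let $\mathcal I(\theta)$ be the trace of the Fisher information matrix of the server's observation $(\Pi,\omega)$.

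**Theorem 1.** *If $(rh,\mathcal U)$ is admissible, then for all sets $\mathcal D_k$, every protocol and every $\theta$,*

$$\mathcal I(\theta)\le24r^2h^2\sum_{k\notin\mathcal U}\gamma_kB_k+1.\tag{8}$$

*The bound remains valid if all labels are given to every device and to the server.*

*Proof:* See Appendix C.

One clean scene carries information of order one in this family, up to logarithms. The number of stored scenes enters (8) only through $r$. Averaging over a much larger dataset therefore does little to make a bit more informative.

### C. Minimax Optimality Gap

For a symmetric network, define

$$
\begin{aligned}
h_1&=n^{-\frac1{2\beta+d}},\qquad h_2=(J\gamma)^{-\frac12},\qquad h_3=B^{-\frac1d},\\
h_4&=\min\big\{B^{-\frac1{2\beta+d}},\ (BD)^{-\frac1{2\beta+2d}}\big\},\\
h_5&=\min\big\{\gamma^{-\frac12},\ (\gamma B)^{-\frac1{2\beta+d+2}}\big\},
\end{aligned}\tag{9}
$$

and let $h_*=\min\{1,\max_jh_j\}$.

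**Theorem 2.** *Every symmetric network satisfies $R^*\ge\Lambda^{-C}h_*^{2\beta}$. Under Assumption 3, it also satisfies $R^*\le\Lambda^Ch_*^{2\beta}$.*

*Proof:* See Appendices D and E.

The five scales have the following meanings.

- The scales $h_1,h_3,h_4$ are present even with perfect sensing. For $d=J=1$, they agree with the exponents of [6] for messages of at least logarithmic length.
- The scale $h_2$ is the resolution obtained by pooling all echoes of a scene. With separate datasets, it is a floor that communication cannot lower.
- The scale $h_5$ couples acquisition and transfer. It is the price of going beyond the resolution of one device.

The theorem determines all exponents when $K$ and $n$ are polynomial in the inverse accuracy. Some dependence on $\ln n$ is unavoidable, since exponentially many scenes permit deconvolution at a fixed SNR [13].

**Corollary 1.** *Fix $z$, a common success probability $q>0$, and $s\ge0$, and let $h\to0$. Suppose that all devices sense the same scenes at SNR $\gamma=h^{-s}$. Let $K$ and $n$ be polynomially bounded in $1/h$, with $n\ge N_h$ and $K\gamma\ge h^{-2}$. Let $e(s)$ be the infimum of the exponents $e$ for which some allocation of packets with $B\le h^{-e}$ gives $R^*\le h^{2\beta-o(1)}$. Then*

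$$e(s)=\begin{cases}d,&s\ge2,\\ 2\beta+d+2-s,&s<2.\end{cases}\tag{10}$$

*Proof:* See Appendix F.

Above the threshold, the cost is that of describing one model with $h^{-d}$ parameters. Below it, the cost is that of forwarding $1/(\gamma h^2)$ echoes of each of $N_h$ scenes. At the threshold, the two costs differ by the factor $h^{-2\beta}=1/\varepsilon$.

We next allow arbitrary SNRs and links.

**Theorem 3.** *Suppose that all devices sense the same $n$ scenes. Let $h\in(0,1]$ satisfy $\gamma_k\le h^{-2}$ for every $k$, and put*

$$W_h=\sum_{k=1}^K\gamma_k\min\{zT_kq_k,\ N_h\}.\tag{11}$$

*(a) If $n\ge N_h$, $W_h\ge N_h/h^2$ and Assumption 3 holds, then $R^*\le\Lambda^Ch^{2\beta}$.*

*(b) If $n\le N_h$ or $W_h\le N_h/h^2$, then $R^*\ge\Lambda^{-C}h^{2\beta}$.*

*Proof:* See Appendices D and E.

**Remark 1.** Theorems 2 and 3 also hold for the excess classification error, with $h_*^\beta$ and $h^\beta$ in place of $h_*^{2\beta}$ and $h^{2\beta}$. The appendices cover both losses.

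### D. Problem Transformation

Consider fully shared scenes, fixed packet counts $T_k$, and a target scale $h$ with $n\ge N_h$. Suppose that no device can exceed the threshold, that is, $A_kE_k/T^s\le h^{-2}$ for every $k$. Theorem 3 reduces resource allocation to

$$\max_{\{p_k^s,p_k^c\}}\ W_h\qquad\text{subject to (3)}.\tag{12}$$

If the optimum is at most $N_h/h^2$, no allocation and no protocol has a worst-case gap below $\Lambda^{-C}h^{2\beta}$. Otherwise the maximizer attains $\Lambda^Ch^{2\beta}$, provided that it satisfies Assumption 3.

In this regime, the product form proposed in [1] is thus fundamental, with two changes. Each device contributes its own SNR, and its capped number of delivered bits replaces $D_kq_k$.

## IV. Proposed Solution

### A. Noise-Corrected Estimator

We use local polynomial regression with unbiased noise correction, an idea due to Delaigle, Fan and Carroll [15]. Given a bandwidth $h\le1$, partition $[0,1]^d$ into $\lceil1/h\rceil^d$ equal cubes with centers $\bar x_c$. Let $v(u)$ list the monomials of degree less than $\beta$. With $U=(\xi-\bar x_c)/h$, define

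$$(Q_c,m_c)=h^{-d}E\Big[e^{-\|U\|^2/4}\big(v(U)v(U)^{\mathsf T},\ y\,v(U)\big)\Big].\tag{13}$$

For a standard Gaussian vector $Z$ and a polynomial $P$, completing the square gives

$$E\big[P(u+Z)e^{-\|u+Z\|^2/2}\big]=2^{-d/2}e^{-\|u\|^2/4}\,E\,P\big(u/2+Z/\sqrt2\big).\tag{14}$$

The map on polynomials on the right is triangular and invertible. Hence, for $X=\xi+hZ$, there is an explicit statistic $\tau_c(X,y)$ with mean $(Q_c,m_c)$. Each of its entries is $h^{-d}$ times a polynomial times a Gaussian in $(X-\bar x_c)/h$, possibly multiplied by $y$.

The server averages $\tau_c$ to obtain $(\hat Q_c,\hat m_c)$. On cube $c$, it outputs $\langle\hat Q_c^{-1}\hat m_c,v((x-\bar x_c)/h)\rangle$ clipped to $[-1,1]$, or zero if $\hat Q_c$ is singular.

**Proposition 1.** *If each average uses at least $n'$ independent copies of $(X,y)$ and has rounding error at most $C/n$, then*

$$E[F(\hat g)-F^*]\le C\Big(h^{2\beta}+\frac1{n'h^d}+\frac1{n^2}\Big).\tag{15}$$

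*Proof:* See Appendix E.

### B. Two Upload Modes

*Federated mode.* If $\gamma h^2\ge1$, a device adds Gaussian noise to bring its noise variance to $h^2$. For each cube assigned to it, it uploads the average of $\tau_c$ over its dataset.

*Forwarding mode.* A scene is assigned to devices whose SNRs sum to some $\Gamma\ge h^{-2}$. Each uploads the label and $(\gamma_k/\Gamma)X_{k,i}$. The sum of these vectors is $\xi_i+\mathcal N(0,\Gamma^{-1}I_d)$. The server raises the noise variance to $h^2$ and computes the statistics.

In both modes, a packet is repeated until it is acknowledged. No other feedback is needed.

### C. Power Allocation and Complexity

Problem (12) separates across devices. Put $P_k=E_k/(T_kT^c)$. Once the budget is exhausted, the $k$th term of $W_h$ is proportional to

$$(P_k-p_k^c)\min\{zT_ke^{-\zeta_k/p_k^c},\ N_h\}.$$

Its logarithm is concave. Without the cap, the stationary point solves $(p_k^c)^2=\zeta_k(P_k-p_k^c)$. Therefore

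$$p_k^{c*}=\min\Big\{\tfrac12\Big(\sqrt{\zeta_k^2+4\zeta_kP_k}-\zeta_k\Big),\ \bar p_k\Big\},\tag{16}$$

where $\bar p_k=\zeta_k/\ln(zT_k/N_h)$ if $zT_k>N_h$, and $\bar p_k=\infty$ otherwise. The remaining energy goes to sensing. The allocation takes $O(K)$ operations.

## V. Numerical Illustration

We evaluate (9) for $d=2$ and $\beta=1$; no simulation is involved. Let the scenes be fully shared, let $\gamma\ge1$, and let $K$ and $n$ be large enough that only $h_3$ and $h_5$ matter. Under Assumption 3, the gap is as follows, up to logarithms.

| Delivered bits | Minimax gap | Optimal mode |
|---|---|---|
| $B\le\gamma$ | $1/B$ | Federated |
| $\gamma\le B\le\gamma^2$ | $1/\gamma$ | Federated |
| $B\ge\gamma^2$ | $(\gamma B)^{-1/3}$ | Forwarding |

The middle row is a plateau, across which the uplink grows by a factor $\gamma$ without changing the order of the error. Beyond it, SNR and delivered bits are exchanged one for one on a logarithmic scale.

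## VI. Conclusion

We have characterized, up to polylogarithmic factors, the acquisition–transfer trade-off for smooth binary regression in symmetric ISAC networks. The threshold and the product law proposed in earlier work describe two regimes of this trade-off. Local aggregation yields a polynomial saving over echo forwarding only when a single device can essentially resolve the target scale.

We have not determined the sharp logarithmic factors. We also have no matching bounds for non-identically distributed scenes, or for networks with devices on both sides of the threshold.

## Appendix A: Notations and Standard Facts

Norms are Euclidean unless marked otherwise, and information is measured in nats. We write $X_k=(X_{k,i})_{i\in\mathcal D_k}$. The following facts are used with $\omega$, and sometimes further variables, held fixed.

**(F1) Product form [16].** Given the devices' inputs, $\Pr(\Pi=\pi)=\prod_k\alpha_{k,\pi}$, where $\alpha_{k,\pi}\in[0,1]$ depends only on the input of device $k$. It is the probability, over that device's private randomness, that its delivered packets agree with $\pi$ when it is shown the history $\pi$.

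**(F2) Bits bound information.** Suppose that a group of devices delivers $b$ bits, and that $Y$ is independent of the inputs and private randomness of all other devices. Then $I(Y;\Pi)\le b\ln2$. Indeed, conditioning on those independent variables cannot decrease the information, and it leaves at most $2^b$ possible transcripts.

**(F3) Sub-Gaussian means, as in [8].** If $Ee^{\langle\lambda,Y\rangle}\le e^{\nu\|\lambda\|^2/2}$ for all $\lambda$, then

$$E\|E[Y\mid\Pi]\|^2\le2\nu I(Y;\Pi).$$

This follows from the Donsker–Varadhan inequality for the law of $Y$ given $\Pi=\pi$, with $\lambda=E[Y\mid\Pi=\pi]/\nu$.

In the family (7), the score of scene $i$ is

$$s_i=\Big(\frac{y_i\psi_c(\xi_i)}{1+y_if_\theta(\xi_i)}\Big)_{c=1}^M.$$

The scores are independent, with $E[s_i\mid\xi_i]=0$ and $\|s_i\|\le2$. Put $S=\sum_is_i$. Since sensing and the protocol do not depend on $\theta$,

$$\mathcal I(\theta)=E\|E[S\mid\Pi,\omega]\|^2\le4n.\tag{17}$$

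By Jensen's inequality, conditioning on more variables can only increase the middle expression.

## Appendix B: Proof of Lemma 1

Fix the scenes and $\omega$. The factors in (F1) are then functions $\alpha_{k,\pi}(X_k)$. They may depend on all the labels.

**Splitting the noise.** Let $\sigma_k^2=1/(2\gamma_k)$, and write

$$V_k=(\xi_i)_{i\in\mathcal D_k}+\sigma_kZ_k,\qquad X_k=V_k+\sigma_kZ_k',$$

where all $Z_k,Z_k'$ are independent standard Gaussian arrays. Put $a_{k,\pi}(V_k)=E[\alpha_{k,\pi}(X_k)\mid V_k]$. Then $\Pr(\Pi=\pi\mid V)=\prod_ka_{k,\pi}(V_k)$, and so

$$\sum_\pi\prod_ka_{k,\pi}(V_k)=1\quad\text{for every }V.\tag{18}$$

Let $Z_{k,i}$ and $Z'_{k,i}$ denote the scalar entries belonging to the first coordinate of scene $i$. Define

$$\eta_k=\ell/\sigma_k,\qquad\chi_k(x)=\eta_kx\,\mathbf 1\{|\eta_kx|\le1/2\},$$

and

$$u_{k,i}(\pi,V_k)=\frac{E[\alpha_{k,\pi}(X_k)\sin\chi_k(Z'_{k,i})\mid V_k]}{a_{k,\pi}(V_k)},\tag{19}$$

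with $0/0=0$. By the product form, $u_{k,i}(\Pi,V_k)=E[\sin\chi_k(Z'_{k,i})\mid V,\Pi]$.

**Construction of $H$.** After the protocol ends, each pair $(k,i)$ with $k\notin\mathcal U$ and $i\in\mathcal D_k$ independently *flags* scene $i$ with probability $2u_{k,i}(\Pi,V_k)^2$. This number is at most $2\sin^2(1/2)<1$. Let $H$ be the set of flagged scenes. The flags exist only in the analysis.

**Part (a).** The variables $\sin\chi_k(Z'_{k,i})$ are symmetric, independent of each other and of $V$, and bounded in modulus by $\eta_k|Z'_{k,i}|$. Comparing hyperbolic cosines shows that, for each $k$, their vector satisfies (F3) with $\nu=\eta_k^2=2\gamma_k\ell^2$. Applying (F2) and (F3) given $V$,

$$\sum_{i\in\mathcal D_k}Eu_{k,i}^2\le2\eta_k^2b_k\ln2.$$

Hence $E|H|\le8(\ln2)\,\ell^2\sum_{k\notin\mathcal U}\gamma_kb_k$, which gives (a).

**Part (b).** Let $\kappa_{k,\pi}(V_k)\in[0,1]$ be the probability that device $k$ flags no scene of $\mathcal A$. The $V_k$ are independent, so

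$$G_\pi(t)=\prod_kG_{k,\pi}(t),\qquad G_{k,\pi}(t)=E[a_{k,\pi}(V_k)\kappa_{k,\pi}(V_k)].$$

If $i\notin\mathcal D_k$, this factor is constant in $t$. Otherwise it is a Gaussian convolution of a bounded function, so it is entire and bounded on horizontal strips. Shifting the Gaussian density gives

$$G_{k,\pi}(t+\mathbf i\ell)=e^{\eta_k^2/2}\,E\big[a_{k,\pi}\,\kappa_{k,\pi}\,e^{\mathbf i\eta_kZ_{k,i}}\big],\tag{20}$$

where the expectation is taken at the real value $t$.

We will find nonnegative functions $\rho_k$ of $Z_k$, *not depending on $\pi$*, such that

$$|G_{k,\pi}(t+\mathbf i\ell)|\le E[a_{k,\pi}\rho_k].\tag{21}$$

If $i\notin\mathcal D_k$, take $\rho_k=1$. If $i\in\mathcal D_k$ and $k\in\mathcal U$, take $\rho_k=e^{\eta_k^2/2}=e^{\gamma_k\ell^2}$.

In the remaining case, drop the indices and write $Z=Z_{k,i}$, $Z'=Z'_{k,i}$ and $\chi=\chi_k(Z)$. Exchanging $Z$ and $Z'$ leaves $X_k$ unchanged. Therefore

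$$E[a\sin\chi]=E[\alpha\sin\chi_k(Z)]=E[\alpha\sin\chi_k(Z')]=E[au].\tag{22}$$

The number $\Xi=E[a\kappa e^{\mathbf i\chi}]$ lies in the convex sector $|\arg|\le1/2$. Choose $\vartheta$ with $|\vartheta|\le1/2$ and $|\Xi|=\operatorname{Re}(e^{-\mathbf i\vartheta}\Xi)$. We have $\cos(\chi-\vartheta)\ge\cos1>1/2$. We also have $\kappa\le1-2u^2$, because $i\in\mathcal A$. Using (22),

$$
\begin{aligned}
|\Xi|&=E[a\kappa\cos(\chi-\vartheta)]\\
&\le E[a\cos(\chi-\vartheta)]-E[au^2]\\
&=E\big[a(\cos\vartheta\cos\chi+u\sin\vartheta-u^2)\big]\\
&\le E\big[a(\cos\vartheta\cos\chi+\tfrac14\sin^2\vartheta)\big]\\
&\le E[a\cos\chi].
\end{aligned}\tag{23}
$$

The last step uses $1-\cos\vartheta\ge\frac12\sin^2\vartheta$ and $\cos\chi\ge\frac12$.

Let $\mathcal T$ be the event $|\eta Z|>1/2$. Since $|e^{\mathbf i\eta Z}-e^{\mathbf i\chi}|\le2\cdot\mathbf 1_{\mathcal T}$, inequality (21) holds with

$$\rho_k=e^{\eta^2/2}(\cos\chi+2\cdot\mathbf 1_{\mathcal T}).$$

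Now $\cos\chi\le\cos(\eta Z)+2\cdot\mathbf 1_{\mathcal T}$ and $E\cos(\eta Z)=e^{-\eta^2/2}$. Condition (5) gives $\eta^2\le1/(8\Lambda)$, so

$$E\rho_k\le1+8e^{\eta^2/2}e^{-1/(8\eta^2)}\le1+\frac{8e^{1/48}}{21K}\le1+\frac{0.4}K.$$

Finally, (21), independence, (18) and (5) give

$$\sum_\pi|G_\pi(t+\mathbf i\ell)|\le E\Big[\prod_k\rho_k\cdot\sum_\pi\prod_ka_{k,\pi}(V_k)\Big]=\prod_kE\rho_k\le e^{0.25+0.4}<2.$$

Conjugation gives the same bound at $t-\mathbf i\ell$. ∎

## Appendix C: Proof of Theorem 1

Take $H$ from Lemma 1 with $\ell=rh$.

**Unflagged scenes are invisible.** Apply Cauchy's formula on the strip $|\operatorname{Im}|\le\ell$. The vertical sides vanish in the limit because $G_\pi$ is bounded there. By (6), for real $t$,

$$\sum_\pi|G_\pi^{(r)}(t)|\le\frac{r!}{2\pi}\int_{\mathbb R}\frac{4\,dx}{(x^2+\ell^2)^{(r+1)/2}}\le\frac{2\,r!}{\ell^r}\le\frac2{h^r}.$$

An $r$th difference with step $h$ is, up to sign, the integral of the $r$th derivative over $[0,h]^r$. Hence

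$$\sum_\pi\Big|2^{-r}\sum_{j=0}^r(-1)^j\binom rjG_\pi(t+jh)\Big|\le2^{1-r}.\tag{24}$$

Let $i\in\mathcal A$. Let $\Psi\in[-1,1]^M$ be any function of $\Pi$, $\omega$, the labels, and the features other than $\xi_i$. We claim that

$$\big|E[\langle\Psi,s_i\rangle\mathbf 1\{H\cap\mathcal A=\emptyset\}]\big|\le2^{1-r}.\tag{25}$$

To see this, condition on $\omega$ and the other scenes. The density $(1+y_if_\theta(\xi_i))/2$ cancels the denominator of $s_i$, so the conditional expectation equals

$$\sum_{y_i=\pm1}\frac{y_i}2\sum_c\sum_\pi\Psi_c\int\psi_c(x)G_\pi(x)\,dx.$$

Here $G_\pi$ is viewed as a function of the whole vector $\xi_i=x$, for the given value of $y_i$. By (7) and (24),

$$\sum_\pi\Big|\int\psi_cG_\pi\Big|\le h^d2^{1-r}.$$

Since $Mh^d\le1$, (25) follows.

**Flagged scores are nearly orthogonal.** Put $S_H=\sum_{i\in H}s_i$. For $i\ne j$, we have $E\langle s_i,s_j\rangle=0$ and

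$$\mathbf 1\{i,j\in H\}=1-\mathbf 1\{i\notin H\}-\mathbf 1\{j\notin H\}+\mathbf 1\{i\notin H,\ j\notin H\}.$$

Apply (25) to each of the last three terms, with $\Psi=s_j/2$ or with the roles of $i$ and $j$ exchanged. Summing over pairs gives

$$E\|S_H\|^2\le4E|H|+12n^22^{-r}.\tag{26}$$

**Conclusion.** Let $\phi=E[S\mid\Pi,\omega,y_1,\dots,y_n]$. Its coordinates are bounded by $2n$. Using (25) with $\Psi=\phi/(2n)$ and $\mathcal A=\{i\}$ for each $i$,

$$
\begin{aligned}
E\|\phi\|^2=E\langle\phi,S\rangle&\le E\langle\phi,S_H\rangle+4n^22^{-r}\\
&\le\tfrac12E\|\phi\|^2+\tfrac12E\|S_H\|^2+4n^22^{-r}.
\end{aligned}
$$

Together with (26), this gives

$$\mathcal I(\theta)\le E\|\phi\|^2\le4E|H|+20n^22^{-r}.$$

Since $2^{-r}\le(21n)^{-2}$, Lemma 1(a) completes the proof. ∎

## Appendix D: Lower Bounds in Theorems 2 and 3

We first record a version of Assouad's argument [17].

**Lemma 2.** *Consider the family (7) in any network. Suppose that $B\le M/6$, or that every protocol has $\sup_\theta\mathcal I(\theta)\le M/(4\delta^2)$. Then $R^*\ge ch^{2\beta}/r^2$, and the minimax excess classification error is at least $ch^\beta/r$.*

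*Proof:* Draw $\theta$ uniformly from $[-\delta,\delta]^M$. We first show that any guesses of the signs of the $\theta_c$ have average error probability at least $1/4$.

Under the first hypothesis, independence of the signs gives

$$\sum_cI(\operatorname{sign}\theta_c;\Pi,\omega)\le B\ln2.$$

By Pinsker's and Jensen's inequalities, the average success probability is at most $\frac12+\sqrt{B\ln2/(2M)}\le\frac34$.

Under the second hypothesis, let $\mathcal I_c$ be the $c$th diagonal entry of the Fisher matrix. Flipping the sign of $\theta_c$ changes the law of $(\Pi,\omega)$ by at most $\frac12\int_{-\delta}^\delta\sqrt{\mathcal I_c}\,d\theta_c$ in total variation. Averaged over $\theta$ and $c$, this is at most $\delta\sqrt{\sup\mathcal I/M}\le1/2$. The two-point testing bound gives the claim.

It follows that, with average probability at least $1/8$, a guess is wrong and $|\theta_c|\ge\delta/8$. Use the guess $\operatorname{sign}\int\hat g\psi_c$. When it is wrong, the squared error on cell $c$ is at least

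$$\theta_c^2\|\psi_c\|_2^2\ge\theta_c^2h^d\|\psi\|_2^2/(r+1).$$

If $\hat g$ is a classifier, its excess error on that cell is

$$\tfrac12\int_{\text{cell}}(|f_\theta|-\hat gf_\theta)\ge\tfrac12|\theta_c|h^d\|\psi\|_1.$$

Summing over the cells proves both bounds. ∎

The next bound ignores sensing noise. It follows the balls-and-bins approach of [6].

**Lemma 3.** *In a symmetric network, $\mathcal I(\theta)\le6B\,(2D(r+1)h^d+\ln M)$.*

*Proof:* Let $\mathcal G$ consist of $\omega$, all features and all sensing noises. Given $\mathcal G$, the labels of different clusters are independent. By (F1), they remain so given $(\mathcal G,\Pi)$.

Let $S_g$ be the total score of cluster $g$, and put $\phi_g=E[S_g\mid\mathcal G,\Pi]$. For $g\ne g'$, we have $E\langle\phi_g,\phi_{g'}\rangle=E\langle S_g,S_{g'}\rangle=0$. Thus $\mathcal I\le\sum_gE\|\phi_g\|^2$.

Let $D_g^{\max}$ be the largest number of the cluster's scenes in one cell. By Hoeffding's lemma, $S_g$ satisfies (F3) given $\mathcal G$, with $\nu=4D_g^{\max}$. By (F2), $E[\|\phi_g\|^2\mid\mathcal G]$ is at most $8(\ln2)D_g^{\max}$ times the cluster's number of delivered bits. That number is independent of $D_g^{\max}$. Finally, the binomial moment generating function gives

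$$ED_g^{\max}\le\ln Ee^{D_g^{\max}}\le\ln M+(e-1)D(r+1)h^d.$$

Summing over clusters proves the lemma. ∎

**Lower bound in Theorem 2.** Take $h=\Lambda^{-C_2}h_*$ with $C_2$ large. Then $h\le1/(r+1)$ and $N_h\ge\Lambda^{C_2}$. Also $M/(4\delta^2)\ge cN_h/\Lambda$. Let $h_j$ be the largest scale in (9), so that $h\le\Lambda^{-C_2}h_j$. In each case below, Lemma 2 applies once $C_2$ is large enough.

1. If $j=1$, then (17) gives $\mathcal I\le4n\le4\Lambda^{-C_2}N_h$.
2. If $j=2$, then $J\gamma(rh)^2\le1/4$. Theorem 1, with all devices in $\mathcal U$, gives $\mathcal I\le1$.
3. If $j=3$, then $B\le\Lambda^{-C_2}h^{-d}\le M/6$.
4. If $j=4$, then both $B$ and $BDh^d$ are at most $\Lambda^{-C_2}N_h$. Since $h_*\ge1/n$, we have $\ln M\le d(C_2+1)\Lambda$. Lemma 3 gives $\mathcal I\le C(C_2+1)\Lambda^{1-C_2}N_h$.
5. If $j=5$, then $\gamma(rh)^2\le1/(16\Lambda)$ and $\gamma Bh^2\le\Lambda^{-C_2}N_h$. Theorem 1, with $\mathcal U=\emptyset$, gives $\mathcal I\le24r^2\Lambda^{-C_2}N_h+1$.

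Hence $R^*\ge ch^{2\beta}/r^2\ge\Lambda^{-C}h_*^{2\beta}$. ∎

**Theorem 3(b).** Use the family (7) at the scale $h'=\Lambda^{-C_2}h$, so that $N_h\le\Lambda^{-C_2}N_{h'}$. If $n\le N_h$, apply (17) and Lemma 2.

Otherwise $W_h\le N_h/h^2$. Put $\mathcal U=\{k:B_k>N_h\}$. Then

$$\sum_{k\in\mathcal U}\gamma_k\le h^{-2},\qquad\sum_{k\notin\mathcal U}\gamma_kB_k\le N_h/h^2.$$

Since every $\gamma_k\le h^{-2}$, the pair $(rh',\mathcal U)$ is admissible for large $C_2$. Theorem 1 gives $\mathcal I\le24r^2N_h+1$, and Lemma 2 applies at scale $h'$. ∎

## Appendix E: Proofs of Proposition 1 and the Upper Bounds

**Proposition 1.** The density of $X$ is at most $L$, so $E\|\tau_c\|^2\le Ch^{-d}$. The error $\Delta_c=\|\hat Q_c-Q_c\|+\|\hat m_c-m_c\|$ therefore satisfies

$$E\Delta_c^2\le C\big((n'h^d)^{-1}+n^{-2}\big).$$

The range of $U$ in (13) contains $[-1/4,1/4]^d$. Since $p\ge1/L$, we have $Q_c\succeq\lambda_0I$ for a constant $\lambda_0>0$.

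Taylor's theorem gives a vector $t_c$ with $\|t_c\|\le C$ and

$$|f(\bar x_c+hu)-\langle t_c,v(u)\rangle|\le Ch^\beta\|u\|^\beta$$

whenever $\bar x_c+hu\in[0,1]^d$. Thus $\|m_c-Q_ct_c\|\le Ch^\beta$.

If $\Delta_c\le\lambda_0/2$, then $\|\hat Q_c^{-1}\hat m_c-t_c\|\le C(h^\beta+\Delta_c)$. Otherwise $|\hat g-f|\le2\le C\Delta_c$. In both cases, $|\hat g-f|\le C(h^\beta+\Delta_c)$ on cube $c$, which proves (15). ∎

The excess classification error of $\operatorname{sign}\hat g$ is at most $\int|\hat g-f|p$. The upper bounds in Remark 1 therefore follow from those below.

**Quantization and outage.** The predictor $\hat g=0$ has gap at most one. This settles every case below in which the chosen bandwidth is at least one. In the other cases the bandwidth lies in $[1/n,1]$, because $n\ge N_h$.

Each $\tau_c$ is then bounded by $Cn^d$ and is $Cn^{d+1}$-Lipschitz in $X$. In federated mode, round each average to accuracy $1/n$. In forwarding mode, each coordinate of a weighted echo has, given the scene, mean in $[0,1]$ and variance at most one. Clip it to $[-21Kn,21Kn]$ and round it to accuracy $n^{-d-2}/K$. The probability that any clipping occurs is at most $C/n$, and otherwise the statistics change by at most $C/n$.

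In either mode, one report thus fits in a *word* of $w\le C_1\Lambda$ bits. Take $C_0\ge\max\{8,2C_1\}$. By Chernoff's bound, with probability at least $1-1/n$, every device $k$ delivers at least $B_k/2$ bits. This suffices for

$$\mu_k=\lfloor B_k/(2w)\rfloor\ge B_k/(4w)$$

words. The failure events add at most $C/n\le Ch^{2\beta}$ to the gap.

**Upper bound in Theorem 2.** Let $h=h_*<1$, and write $\mu$ for the common value of $\mu_k$. Then $n\ge N_h$ and $J'=\lceil1/(\gamma h^2)\rceil\le J$.

*Case 1: $\gamma h^2<1$ or $B\ge N_h$.* Use forwarding mode with bandwidth $h$. Form $\lfloor J/J'\rfloor$ teams of $J'$ devices in each cluster, and give the teams disjoint sets of at most $\mu$ scenes. This forwards

$$n'=\frac KJ\min\{D,\ \mu\lfloor J/J'\rfloor\}\ge\min\Big\{n,\ \frac B{8wJ'}\Big\}$$

scenes. If $\gamma h^2<1$, then $h\ge h_5$ forces $\gamma Bh^2\ge N_h$, while $J'\le2/(\gamma h^2)$. Otherwise $J'=1$ and $B\ge N_h$. In both situations $n'\ge N_h/(16w)$, and (15) gives a gap of at most $C\Lambda h^{2\beta}$.

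*Case 2: $\gamma h^2\ge1$ and $B<N_h$.* Now $h\ge h_4$ forces $BDh^d\ge N_h$, and $h\ge h_3$ gives $B\ge h^{-d}$. Use federated mode with bandwidth $\tilde h=2(4w)^{1/d}h$. The number $M'$ of cubes satisfies

$$M'\le h^{-d}/(4w)\le K\mu.$$

Each cluster reports on $\min\{M',J\mu\}$ cubes, assigned cyclically. There are at least $M'$ reports in total, so each cube receives at least half the average number, all from distinct clusters. Each cube therefore uses

$$n'\ge\tfrac12\min\{n,\ DK\mu/M'\}\ge\tfrac12\min\{n,\ BDh^d\}\ge N_h/2$$

scenes. Proposition 1 gives a gap of at most $\Lambda^Ch^{2\beta}$. ∎

**Theorem 3(a).** Let $n_0=\lfloor N_h/(4w)\rfloor$. If $n_0=0$, then $h^{2\beta}\ge1/N_h>1/(4w)$, and the claim is trivial.

Otherwise, list the devices in decreasing order of SNR, repeating device $k$ exactly $\min\{\mu_k,n_0\}$ times. Deal this list cyclically to $n_0$ scenes. No device receives a scene twice. The pooled SNRs of any two scenes differ by at most $\max_k\gamma_k\le h^{-2}$, and their average is

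$$\bar\Gamma=\sum_k\gamma_k\min\{\mu_k/n_0,\,1\}\ge W_h/N_h\ge h^{-2}.$$

If some pooled SNR is below $\bar\Gamma/2$, then all are below $3\bar\Gamma/2$. In every case, therefore, at least half of them are at least $\bar\Gamma/2$. Forward those scenes with bandwidth $\sqrt2h$. There are at least $N_h/(16w)$ of them, so Proposition 1 completes the proof. ∎

## Appendix F: Proof of Corollary 1

Let $\bar e$ denote the right side of (10).

For achievability, let only $\lceil1/(\gamma h^2)\rceil$ devices transmit. Give them equal budgets with $h^{-\bar e}\le B\le2h^{-\bar e}$. For small $h$, Assumption 3 holds in this subnetwork and all five scales in (9) are at most $h$. Theorem 2 gives $e(s)\le\bar e$.

For the converse, let $B\le h^{-e}$ with $e<\bar e$. Put $h'=h^{1-\nu}$ for a sufficiently small fixed $\nu>0$.

- If $s\ge2$, then $B\le M/6$ for the family (7) at scale $h'$ when $h$ is small. Lemma 2 applies.
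- If $s<2$, then $\gamma\le h'^{-2}$ and $W_{h'}\le\gamma B\le N_{h'}/h'^2$. Theorem 3(b) applies.

In both cases $R^*\ge h^{2\beta(1-\nu)+o(1)}$, which rules out $R^*\le h^{2\beta-o(1)}$. ∎
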